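# Learning to leave no one behind: the sample complexity of equitable relief prepositioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many observed disasters are needed to preposition and reallocate relief supplies so that every location meets its own target for the *Shortage Severity Measure* (SSM) of Li et al. (2022). Facilities are given, demands are bounded, and disasters are independent, identically distributed and fully observed. Within a disaster, demands, stock losses and road capacities may be arbitrarily dependent. We give an algorithm that meets any attainable targets, up to a factor $1+\varepsilon$ in total stock and in each shortage threshold, by solving one linear program per observation. Suppose each location has a *lifeline*: uncapacitated routes that turn a bounded amount of stock into one delivered unit in every disaster. For fixed accuracy and location-level parameters, the sample size is then logarithmic in the size of the network and does not grow with the total stock. For large networks, we prove a lower bound that matches up to a constant factor. Even with perfect lifelines, sample average approximation can need linearly many observations. So can every method, under general shipment constraints, if the SSM is replaced by the probability of exceeding the threshold.

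**Key words:** disaster preparedness, equity, shortage, sample complexity

## 1 Introduction

Relief supplies must be placed before anyone knows where they will be needed, usually on the evidence of a short record of past events. Li et al. (2022) propose judging such a plan location by location. Each location has a tolerance for shortage, the SSM scores its risk of exceeding that tolerance, and the worst scores are minimized first. Their case study builds a model of 13 locations from 50 samples and compares the out-of-sample equity of several methods. It leaves open when such an individual promise, made from data, can be guaranteed.

The difficulty is one of scale. An error of one percent of the national stock is harmless for the total shortage, yet it can exceed the entire need of a village. Because stock is shared, the village's shortage may also depend on every placement decision in the country. General sampling bounds therefore grow polynomially with the number of depots or with the total stock. This paper identifies when that growth can be avoided.

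### 1.1 Research Questions

- *How much data does a guarantee for every location require?* The benchmark is a planner who knows the distribution and may use any adaptive policy. Each location's error should be small relative to its own tolerance.

- *Which features of the network determine this amount?* Candidates include its size, its stock, the dependence among its demands and the reliability of its roads.

- *Do the planning method and the severity measure matter?* The natural alternatives are sample average approximation (SAA) and individual chance constraints.

### 1.2 Our Contributions

1. *Model*: We extend the reallocation stage of Li et al. (2022) to uncertain supplies and road capacities, with given facilities and an unknown distribution. Location $j$ has a demand bound $D_j$, a threshold $\tau_j$ and a severity target $\alpha_j$. We introduce its *access cost* $\Delta_j$, which is at most the stock needed to guarantee it one unit over uncapacitated routes.

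2. *Solution approach*: Consider $m$ depots, $n$ locations and stock $R$. Theorem 1 meets any attainable targets, within $1+\varepsilon$ in stock and thresholds and with probability at least $3/4$, from
$$O\!\left(\max_j\frac{\Delta_jD_j}{\alpha_j\tau_j}\cdot\frac1{\varepsilon^2}\,\log\frac{(m+n)(1+\max_jD_j/R)}{\varepsilon}\right)$$
independent disasters. Corollary 1 uses this to minimize the worst severity. Corollary 2 removes the extra stock at the price of more data. Theorem 2 shows that the bound is optimal up to a constant for large networks, in the range $\alpha_j\le1/2$, $D_j\ge4\tau_j$, $\varepsilon\le1/32$.

3. *Managerial insights*: Worst-case data needs grow linearly in the access cost and only logarithmically in the network size. The choice of method matters, since SAA can need $\Omega(n)$ observations when all access costs equal one (Proposition 2). So does the choice of measure, since under general shipment constraints individual chance constraints can need $\Omega(n)$ observations for every method (Theorem 3).

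Section 2 reviews earlier work and Section 3 states the model. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 the conclusions. Proofs are collected in the appendix.

**Notations** Vectors are boldfaced, random variables carry a tilde, and $(x)^+=\max(x,0)$. We use Ville's inequality (Ville, 1939): a nonnegative supermartingale that starts at a constant $Z^1$ ever reaches $a>0$ with probability at most $Z^1/a$.

## 2 Literature Review

### 2.1 Predisaster Relief Network Design

Prepositioning has been modeled by stochastic programming (Rawls and Turnquist, 2010), with conditional value-at-risk (CVaR) (Noyan, 2012), and by robust optimization (Ni et al., 2018). The SSM belongs to the satisficing framework of Brown and Sim (2009) and is a form of buffered probability of exceedance (Mafusalov and Uryasev, 2018). Li et al. (2022) optimize it lexicographically over a given ambiguity set.

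### 2.2 Individual Service Guarantees

Zhong et al. (2018), Lyu et al. (2019) and Jiang et al. (2023) meet individual service targets by prioritizing customers according to accumulated debt. Our priorities follow this idea. Devanur et al. (2019) obtain relative-error guarantees with logarithmic dependence on the number of constraints, for allocation problems without a first-stage decision.

### 2.3 Learning from Samples

Standard bounds for sampled constraints grow linearly in the number of decision variables (Calafiore and Campi, 2005; Wang and Ahmed, 2008). For placing $R$ units in $m$ warehouses, Epstein and Ma (2024) bound the SAA error in aggregate reward by $O(R\sqrt{m\log m/N})$ with $N$ samples. Besbes and Rieger (2026) study learning under risk aversion for a single newsvendor.

Stochastic approximation replaces the dimension by a diameter and a gradient bound (Nemirovski et al., 2009). This extends to expectation and CVaR constraints (Lan and Zhou, 2020; Madavan and Bose, 2021). The closest algorithm to ours is that of Jiang (2023), who treats two-stage problems with long-run constraints by pairing a first-stage learner with multiplicative weights on the constraints. Its regret depends logarithmically on the number of constraints, but grows with the diameter of the first-stage set.

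### 2.4 Distinction of Our Work from Past Literature

In prepositioning, the diameter of the first-stage set is of order $R$. Bounds that are dimension-free in the usual sense therefore still ask for a sample polynomial in $R/\tau_j$. To our knowledge, Theorem 1 is the first to learn both placement and reallocation with each location's error controlled at its own scale. This cannot follow from convexity alone: Theorem 2 shows that dependence on $R$ is unavoidable without cheap access.

Several tools are borrowed. The stock update is a version of Winnow (Littlestone, 1988) with weight sharing (Herbster and Warmuth, 1998), and is related to online covering (Alon et al., 2009). The potential that couples priorities with CVaR buffers is inspired by the regularizer of Sherman (2017). Separations between SAA and online methods are known in general convex optimization (Shalev-Shwartz et al., 2010; Feldman, 2016), and the latter also uses error-correcting codes. The new step is a local argument that bounds each location's debt through the stock at its lifeline depots.

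## 3 Problem Formulation

### 3.1 A Two-stage Model

There are $m$ depots, $n$ demand locations and a finite set of routes. Route $p$ runs from depot $i(p)$ to location $j(p)$. A disaster $\omega$ specifies:

- demands $d_j(\omega)\in[0,D_j]$;
- yields $\beta_p(\omega)\in[0,1]$, which represent destroyed stock and closed roads;
- a nonnegative matrix $A(\omega)$ and vector $\boldsymbol c(\omega)$, which represent capacities of roads, vehicles or depots.

The planner first chooses stocks $\boldsymbol r\ge\boldsymbol 0$. After seeing $\omega$, the planner ships $\boldsymbol y\ge\boldsymbol 0$ subject to
$$\sum_{p:\,i(p)=i}y_p\le r_i\quad\text{for all } i,\qquad A(\omega)\boldsymbol y\le\boldsymbol c(\omega).\tag{1}$$
The shortage at $j$ is $u_j=\big(d_j-\sum_{p:\,j(p)=j}\beta_py_p\big)^+$. A *plan* consists of $\boldsymbol r$ and a measurable rule that selects $\boldsymbol y$. Its *stock* is $\sum_ir_i$, and the available stock is $R>0$.

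Disasters follow an unknown distribution $\mathbb P$. The planner knows the bounds $D_j$ and observes $(\boldsymbol d,\boldsymbol\beta,A,\boldsymbol c)$ for $N$ independent draws $\omega_1,\dots,\omega_N$.

**Definition 1. (Access Cost)** *A lifeline of location $j$ is a set of weights $a_p\ge0$ on routes into $j$ such that, almost surely, the columns of $A(\omega)$ for these routes are zero and $\sum_pa_p\beta_p(\omega)\ge1$. Its cost is $\sum_pa_p$. Fix a lifeline for each location that has one. The access cost $\Delta_j$ is the smaller of its cost and $1+R/D_j$. If there is no lifeline, then $\Delta_j=1+R/D_j$.*

Every location thus has a finite access cost $\Delta_j\ge1$. A location that can hold a secure reserve for itself has $\Delta_j=1$, whatever happens in the rest of the network. The same holds in a fixed uncapacitated network with unit yields in which every location is reachable. This includes the model of Li et al. (2022), whose open facilities act as one depot. A lifeline is only an option and need not be stocked.

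### 3.2 Shortage Severity Measure

For a bounded shortage $\tilde u\ge0$ and $\alpha\in(0,1]$, let
$$\mathcal V_\alpha(\tilde u):=\min_{\eta\ge0}\Big\{\eta+\frac1\alpha\mathbb E\big[(\tilde u-\eta)^+\big]\Big\}$$
be the CVaR of its upper $\alpha$-tail (Rockafellar and Uryasev, 2000). It follows directly from the definition that $\mathcal V_\alpha$ is nonincreasing in $\alpha$ and at least the mean, and that
$$\mathcal V_{\alpha/k}(\tilde u)\le k\,\mathcal V_\alpha(\tilde u)\ \text{ for }k\ge1,\qquad \mathcal V_\alpha(\tilde u)=\mathbb E[\tilde u]/\alpha\ \text{ if }\mathbb P(\tilde u>0)\le\alpha.\tag{2}$$

**Definition 2. (SSM; Li et al., 2022)** *The severity $\rho_\tau(\tilde u)$ is the infimum of all $\alpha\in(0,1]$ with $\mathcal V_\alpha(\tilde u)\le\tau$. It equals one if there is no such $\alpha$.*

We evaluate the SSM under the true distribution. Each location has a threshold $\tau_j\in(0,D_j]$.

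### 3.3 Equity Modeling

**Definition 3. (Accurate Plan)** *Targets $\boldsymbol\alpha\in(0,1]^n$ are attainable if some plan with stock at most $R$ has $\mathcal V_{\alpha_j}(\tilde u_j)\le\tau_j$ for all $j$. A plan is $\varepsilon$-accurate if its stock is at most $(1+\varepsilon)R$ and $\mathcal V_{\alpha_j}(\tilde u_j)\le(1+\varepsilon)\tau_j$ for all $j$.*

Different targets express different needs. When no targets are given, we compare with the best protection of the worst-off location,
$$\alpha^*:=\inf\Big\{\max_j\rho_{\tau_j}(\tilde u_j):\ \text{plans with stock at most }R\Big\}.$$
This is the first level of the lexicographic objective. Appendix A shows that its lower levels cannot in general be matched, location by location, from samples.

## 4 Solution Approach

Fix $\varepsilon\in(0,1]$ and define
$$\gamma:=\frac{\varepsilon}{20},\qquad W:=\max_j\frac{\Delta_jD_j}{\alpha_j\tau_j},\qquad \ell:=\ln\frac{2(m+n)(1+\max_jD_j/R)}{\gamma}.$$

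### 4.1 The Reallocation Problem

Given stocks $\boldsymbol r$, buffers $\boldsymbol\eta\ge\boldsymbol 0$, priorities $\boldsymbol\mu\in(0,1]^n$ and a disaster, consider
$$(\mathrm P_{\mathrm R})\qquad\min_{\boldsymbol y,\boldsymbol z\ge\boldsymbol 0}\ \boldsymbol\mu^\top\boldsymbol z\quad\text{s.t.}\quad(1),\qquad z_j+\eta_j+\sum_{p:\,j(p)=j}\beta_py_p\ge d_j\ \text{ for all }j.$$
At an optimum, $z_j=(u_j-\eta_j)^+$.

**Lemma 1.** *The stock and demand constraints have optimal dual prices $\boldsymbol\pi\in[0,1]^m$ and $\boldsymbol 0\le\boldsymbol\theta\le\boldsymbol\mu$ with the following properties.*

*i) If $z_j>0$, then $\theta_j=\mu_j$.*

*ii) Let $\boldsymbol u^*$ be the shortage of any shipment feasible for stocks $\boldsymbol r^*$, let $\boldsymbol\eta^*\ge\boldsymbol 0$, and put $z_j^*=(u_j^*-\eta_j^*)^+$. Then*
$$\boldsymbol\mu^\top\boldsymbol z+\boldsymbol\theta^\top(\boldsymbol\eta-\boldsymbol\eta^*)+\boldsymbol\pi^\top(\boldsymbol r-\boldsymbol r^*)\le\boldsymbol\mu^\top\boldsymbol z^*.$$

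*iii) Every lifeline of $j$ satisfies $\theta_j\le\sum_pa_p\pi_{i(p)}$.*

*Proof.* See Appendix B.1.

We fix a measurable rule for selecting such primal and dual solutions.

### 4.2 The Learning Algorithm

Depot $i$ holds a share $x_i$ of the stock. Location $j$ holds a debt $Q_j$, which mainly controls its priority, and a score $H_j$, which mainly controls its buffer. Let
$$\varphi_j(Q):=\frac{D_j}{2\gamma}\ln\!\big(1+e^{\gamma Q/D_j-\ell}\big).$$

---

**Algorithm 1** Learning an equitable relief plan

Start with $x_i^1=1/m$ and $Q_j^1=H_j^1=0$. For $t=1,\dots,N$:

1. (*Current plan*) Put $G_j^t=\varphi_j(Q_j^t)$ and $S_j^t=\sqrt{(G_j^t)^2+(H_j^t)^2}$. Set
$$\boldsymbol r^t=(1+4\gamma)R\,\boldsymbol x^t,\qquad\mu_j^t=\varphi_j'(Q_j^t)\Big(1+\frac{G_j^t}{S_j^t}\Big),\qquad\eta_j^t=\tau_j\Big(1+\frac{H_j^t}{S_j^t}\Big).$$
Let $\boldsymbol y^t(\omega)$ be the solution of $\mathrm P_{\mathrm R}$ with these parameters in disaster $\omega$.

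2. (*Observation*) Solve $\mathrm P_{\mathrm R}$ in $\omega_t$ to obtain $\boldsymbol z^t,\boldsymbol\pi^t,\boldsymbol\theta^t$. Put $\lambda^t=(\boldsymbol\pi^t)^\top\boldsymbol x^t$.

3. (*Update*) Set
$$x_i^{t+1}=\frac{x_i^t(1+\gamma\pi_i^t)+\gamma^2\lambda^t/m}{1+\gamma(1+\gamma)\lambda^t},$$
$$Q_j^{t+1}=Q_j^t+(1-3\gamma)z_j^t+\alpha_j\eta_j^t-(1+8\gamma)\alpha_j\tau_j,$$
$$H_j^{t+1}=\min\big\{H_j^t+\tau_j(\theta_j^t-\alpha_j\mu_j^t),\ \varphi_j(Q_j^{t+1})\big\}.$$

4. (*Stopping test*) If $t\ge N/2$ and $Q_j^{t+1}\le\gamma\alpha_j\tau_jt/2$ for all $j$, return the plan
$$\hat{\boldsymbol r}=\frac1t\sum_{s\le t}\boldsymbol r^s,\qquad\hat{\boldsymbol y}(\omega)=\frac1t\sum_{s\le t}\boldsymbol y^s(\omega).$$

---

The returned plan satisfies (1) by linearity. Executing it takes at most $N$ linear programs. The algorithm is not told which routes are lifelines.

**Theorem 1.** *Let $N\ge768\,W\ell/\gamma^2$. For every distribution $\mathbb P$ in the model of Section 3:*

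*i) The probability that Algorithm 1 returns a plan that is not $\varepsilon$-accurate is at most $n\exp(-\gamma^2N/(4W))\le1/8$. This holds whether or not the targets are attainable.*

*ii) If the targets are attainable, Algorithm 1 returns a plan with probability at least $7/8$.*

*Proof.* See Appendix B.2.

With ordinary multiplicative weights, a small neglected location acquires a very high price per unit. All stock updates must then slow down to remain stable. Algorithm 1 caps priorities at one instead. Once a priority is near its cap, each further shortage multiplies the stock shares of that location's lifeline depots. Shares cannot exceed one, so such shortages must be infrequent. The bound on their frequency does not involve the size of the location.

**Remark 1.** Running $k$ independent batches of size at least $768W(\ell+k)/\gamma^2$ reduces the failure probability to $2\cdot8^{-k}$ for attainable targets. Similarly, a finite list $\mathcal X$ of facility designs can be searched on one sample. It suffices to replace $\ell$ in the sample size by $\ell+\ln|\mathcal X|$, with $W$ and $\ell$ taken as maxima over the designs. Both statements follow from Theorem 1 and a union bound.

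**Remark 2.** If $\mathbb P$ lies in an ambiguity set, all targets that a distributionally robust plan guarantees over that set are attainable, so Theorem 1 applies to them. If future disasters instead follow $\mathbb Q\le\kappa\mathbb P$, learning with targets $\alpha_j/\kappa$ gives an $\varepsilon$-accurate plan for the targets $\alpha_j$ under $\mathbb Q$.

### 4.3 Protecting the Worst-off Location

**Corollary 1.** *Fix $\alpha_0\in(0,1]$, and let $N$ be as in Theorem 1 for the common target $\alpha_j=\alpha_0$. From $N$ observations one can compute a plan with stock at most $(1+\varepsilon)R$ such that, with probability at least $3/4$,*
$$\max_j\rho_{(1+\varepsilon)^2\tau_j}(\tilde u_j)\le\max\{\alpha^*,\alpha_0\}.$$

**Corollary 2.** *Apply Theorem 1 with accuracy $\varepsilon'=\frac\varepsilon2\min_j\tau_j/D_j$, and divide all stocks and shipments by $1+\varepsilon'$. For attainable targets, the result is an $\varepsilon$-accurate plan with stock at most $R$, with probability at least $3/4$.*

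When the stock can cover every disaster, neither independence nor bounded demand is needed.

**Proposition 1.** *Consider any sequence of disasters for which some fixed stocks $\boldsymbol r^*$ of total at most $R$ always permit $\boldsymbol u\le\boldsymbol\tau$. Respond to each disaster by solving $\mathrm P_{\mathrm R}$ with $\boldsymbol\mu=\boldsymbol 1$ and $\boldsymbol\eta=\boldsymbol\tau$, and set the stocks as in Algorithm 1. A location with a lifeline of cost $\Delta$, valid throughout the sequence, exceeds its threshold at most $2\Delta\ln m/\gamma^2$ times in total.*

*Proof.* See Appendix B.3 for all three results.

## 5 Limits of Learning

### 5.1 Impact of Access

**Theorem 2.** *Let $\Delta\ge1$, $D\ge4\tau$, $\alpha\le1/2$, $\varepsilon\le1/32$ and $m\ge(4\Delta)^4$. There is a network with $m$ depots and two locations, and a family of distributions on it, with the following properties. Both locations have demand bound $D$, threshold $\tau$ and access cost at most $\Delta$. The common target $\alpha$ is always attainable with $R=\lfloor\Delta\rfloor D$. Any method that returns an $\varepsilon$-accurate plan with probability at least $3/4$ throughout the family needs*
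$$N\ge2^{-14}\,\frac{\Delta D}{\alpha\tau}\cdot\frac{\ln m}{\varepsilon^2}.$$

*Proof.* See Appendix B.4.

In this family, $\ell=O(\log m)$ once $m\ge1/\varepsilon$. Theorem 1 is then optimal up to a constant, jointly in the access cost, the ratio $D/\tau$, the target, the accuracy and the network size. Since $\Delta D\ge R$, the theorem also shows that data needs can grow linearly with the total stock when access is expensive.

### 5.2 Impact of the Planning Method

An *SAA rule* selects, from the sample, stocks of total at most $R$ under which the targets can be met for the empirical distribution. It may choose among such stocks in any way.

**Proposition 2.** *For each integer $k\ge32$ there is a network with $n=k+1$ and $m=16k+1$, and a family of distributions with $D_j=2$, $\tau_j=\Delta_j=1$, $R=k$ and $\alpha^*=0$, such that the following holds. Let $2\le N\le k/16$ and $\alpha_j=1/2$. For every SAA rule, some distribution in the family makes the rule fail with probability at least $3/8$: even after its stocks are doubled, every reallocation policy leaves one location with expected shortage at least $3/2$.*

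*Proof.* See Appendix B.5.

That location has severity one, the worst possible value. On the same instances $W=4$, so Corollary 2 succeeds with $O(\log n)$ observations for fixed $\varepsilon$, without extra stock.

### 5.3 Impact of the Severity Measure

**Theorem 3.** *Let $\varepsilon=10^{-4}$ and let $n$ be a multiple of $64$. There is a network with $m=3n/2$, and a family of distributions with $D_j=2$, $\tau_j=\Delta_j=1$ and $R=n/4$, such that:*

*i) for each distribution, some plan with stock $R$ has $\mathbb P(\tilde u_j>\tau_j)\le1/4$ for all $j$;*

*ii) any method using at most $n/64$ observations has, for some distribution, probability at most $1/2$ of finding a plan with stock at most $(1+\varepsilon)R$ and $\mathbb P(\tilde u_j>(1+\varepsilon)\tau_j)\le(1+\varepsilon)/4$ for all $j$.*

*Proof.* See Appendix B.6.

The bound holds with unlimited computation. On the same networks, attainable SSM targets of at least $1/4$ have $W\le8$ and need only $O(\log n)$ observations. The construction uses the full generality of the constraints $A(\omega)\boldsymbol y\le\boldsymbol c(\omega)$. We do not claim it for ordinary flow networks.

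## 6 Managerial Insights and Conclusions

Within the model, the results support three conclusions.

- **Individual guarantees need not become much harder to learn as a program grows.** With bounded access costs and fixed location-level parameters, adding locations raises the required data only logarithmically. The dependence among demands and road failures does not affect the bound.

- **Reliable access is a substitute for data.** The worst-case sample size is proportional to the access cost. A lifeline can therefore be valuable even if a fully informed planner would never stock it, because it lets a learning planner correct local errors.

- **The SSM has a statistical advantage as well as a computational one.** Its targets can need exponentially fewer observations than probability targets. SAA does not always realize this advantage.

Our constants are large and have not been optimized. The results describe how data needs scale and do not certify a plan built from a few dozen events. They also assume that demands and road states are fully observed. Two open directions are learning from censored records and obtaining logarithmic bounds when every route into a location shares a capacity with other locations.

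## Appendix

## A Lower Levels of the Lexicographic Objective

Lexicographic optima are known to be sensitive to sampling error (Diana et al., 2021). The following example shows this in our model.

**Example 1.** There are two depots and three locations, with $R=1$ and $\tau_j=1$. In each disaster exactly one location has demand, equal to 2. It is location 0 with probability $1/2$, and each of locations 1 and 2 with probability $1/4$. Location $i\in\{1,2\}$ is reachable only from depot $i$. When location 0 has demand, it is reachable only from depot 1 with probability $1/2+\delta$, and only from depot 2 otherwise. Here $0<|\delta|<1/4$.

If all stock is placed and all reachable stock is shipped, location 0 has severity $3/4-\delta(r_1-r_2)/2$. The other two have severity at most $1/2$. The lexicographic optimum therefore gives severity zero to location 1 if $\delta>0$, and to location 2 if $\delta<0$.

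For $\varepsilon<1/3$, stock $1+\varepsilon$ cannot give both of them severity zero at threshold $1+\varepsilon$, since this needs $2(1-\varepsilon)$ units. Matching the optimum location by location thus requires the sign of $\delta$. No fixed sample size determines that sign as $\delta\to0$.

## B Proofs

### B.1 Proof of Lemma 1

Problem $\mathrm P_{\mathrm R}$ is feasible and bounded. Its dual is
$$\max_{\boldsymbol\theta,\boldsymbol\pi,\boldsymbol\nu\ge\boldsymbol 0}\ \boldsymbol\theta^\top(\boldsymbol d-\boldsymbol\eta)-\boldsymbol\pi^\top\boldsymbol r-\boldsymbol\nu^\top\boldsymbol c\quad\text{s.t.}\quad\boldsymbol\theta\le\boldsymbol\mu,\quad\beta_p\theta_{j(p)}\le\pi_{i(p)}+(A^\top\boldsymbol\nu)_p\ \text{ for all }p.$$
Since $\beta_p\theta_{j(p)}\le1$ and $A^\top\boldsymbol\nu\ge\boldsymbol 0$, replacing $\pi_i$ by $\min\{\pi_i,1\}$ preserves feasibility and optimality.

Part i) is complementary slackness. For ii), the dual solution remains feasible when $(\boldsymbol r,\boldsymbol\eta)$ is replaced by $(\boldsymbol r^*,\boldsymbol\eta^*)$. Its objective value then equals the left side of the claimed inequality, and weak duality applies. For iii), lifeline routes have $(A^\top\boldsymbol\nu)_p=0$, so $\theta_j\le\sum_pa_p\beta_p\theta_j\le\sum_pa_p\pi_{i(p)}$. □

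### B.2 Proof of Theorem 1

For the analysis, let the updates continue through round $N$ even if the algorithm has stopped. The definition of $\ell$ gives
$$\ell\ge1+\ln m,\qquad e^{-\ell}\le\frac{\gamma}{2(m+n)},\qquad e^{-\ell}\sum_jD_j\le R.$$

**Lemma 2.** *Let $\boldsymbol r^*\ge\boldsymbol 0$ have total at most $R$, and put $K^t:=\frac{1+\gamma}\gamma\sum_ir_i^*\ln(1/x_i^t)\ge0$. Then*
$$K^{t+1}-K^t+\gamma R\lambda^t\le(\boldsymbol\pi^t)^\top(\boldsymbol r^t-\boldsymbol r^*).\tag{3}$$
*If $j$ has a lifeline of cost $\Delta$, then for all $s\le T$,*
$$\sum_{t=s}^T\theta_j^t\le2\Delta\Big(\sum_{t=s}^T\lambda^t+\frac\ell\gamma\Big).\tag{4}$$

*Proof.* The update preserves $\sum_ix_i=1$. It also preserves $x_i\ge\gamma/(2m)$, because its numerator is then at least $\frac\gamma{2m}(1+2\gamma\lambda^t)$. Hence $e^{-\ell}\le x_i^t\le1$.

For $\pi\in[0,1]$ we have $\ln(1+\gamma\pi)\ge\gamma\pi/(1+\gamma)$. The logarithm of the denominator is at most $\gamma(1+\gamma)\lambda^t$. Therefore
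$$\pi_i^t\le(1+\gamma)^2\lambda^t+\frac{1+\gamma}\gamma\ln\frac{x_i^{t+1}}{x_i^t}.\tag{5}$$
Multiply by $r_i^*$ and sum over $i$. Since $(\boldsymbol\pi^t)^\top\boldsymbol r^t=(1+4\gamma)R\lambda^t$ and $1+4\gamma-(1+\gamma)^2\ge\gamma$, this gives (3). Summing (5) over $t=s,\dots,T$ and applying Lemma 1 iii) gives (4). □

Next fix a location and drop its index. Direct calculation shows that
$$0<\varphi'<\tfrac12,\qquad0\le\varphi''\le\tfrac\gamma D\varphi',\qquad\varphi'\le\tfrac\gamma D\varphi,\qquad Q\le2\varphi(Q)+D\ell/\gamma.\tag{6}$$
Thus $\varphi'(Q)\le\mu\le2\varphi'(Q)<1$ and $0<\eta<2\tau$. Since $z\le(D-\eta)^+$ and $\tau\le D$, we also have $z+\eta\le2D$.

Define the potential $\Psi:=G+H+\sqrt{G^2+H^2}$. It is increasing in $H$, and the algorithm maintains $H\le G$. Hence
$$G+2(H)^+\le\Psi\le4G.\tag{7}$$
If $\varphi(Q)\ge D/(2\gamma)$, then $e^{\gamma Q/D-\ell}\ge1$ and $\varphi'(Q)\ge1/4$. Together with (7), this gives
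$$\Psi\ge2D/\gamma\quad\Longrightarrow\quad\mu\ge1/4.\tag{8}$$

**Lemma 3.** *Write $z,\theta,\mu,\eta$ for the values in round $t$, and let $h:=\tau(\theta-\alpha\mu)$. For every $k\in[0,1+\gamma]$,*
$$(\Psi^{t+1}-kH^{t+1})-(\Psi^t-kH^t)\le\mu z+\theta\eta-\alpha\tau\mu+(\gamma-k)h.$$

*Proof.* Where $H\ge G$, we have $\partial\Psi/\partial H\ge1+1/\sqrt2>k$. The truncation in the update of $H$ can therefore only lower $\Psi-kH$. It suffices to treat the case $H^{t+1}=H^t+h$.

Let $q:=Q^{t+1}-Q^t$ and $g:=G^{t+1}-G^t$, and write $\varphi'$ for $\varphi'(Q^t)$. The update of $Q$ gives $|q|\le2D$ and $|q|\le z+2\alpha\tau$. By (6), the derivative of $\varphi$ between $Q^t$ and $Q^{t+1}$ is at most $e^{2\gamma}\varphi'\le1.11\varphi'$. Hence $|g|\le1.11\varphi'|q|$. Taylor's theorem and (6) then give
$$g\le\varphi'q+1.11\,\gamma\varphi'|q|,\qquad\frac{g^2}{2G}\le1.24\,\gamma\varphi'|q|.$$
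Moreover, $|h|\le\tau\mu\le2D\varphi'\le2\gamma G$, so
$$\frac{h^2}{2G}\le\gamma|h|\le\gamma h+2\gamma\alpha\tau\mu.$$
Using $\sqrt{S^2+v}\le S+v/(2S)$ and $S\ge G$, we obtain
$$\begin{aligned}\Psi^{t+1}-\Psi^t&\le\Big(1+\frac GS\Big)g+\Big(1+\frac HS\Big)h+\frac{g^2+h^2}{2G}\\&\le\mu q+\eta(\theta-\alpha\mu)+3\gamma\mu(z+2\alpha\tau)+\gamma h+2\gamma\alpha\tau\mu\\&=\mu z+\theta\eta-\alpha\tau\mu+\gamma h.\end{aligned}$$
The last line substitutes $q=(1-3\gamma)z+\alpha\eta-(1+8\gamma)\alpha\tau$. Subtracting $kh$ completes the proof. □

We prove part ii) of the theorem in three steps, and then part i).

*Step 1: a global bound.* Take a plan with stocks $\boldsymbol r^*$ and shortages $\tilde{\boldsymbol u}^*$ that attains the targets. Let $\eta_j^*$ be a minimizer in the definition of $\mathcal V_{\alpha_j}(\tilde u_j^*)$, and put $z_j^*(\omega)=(u_j^*(\omega)-\eta_j^*)^+$. Then $\eta_j^*\in[0,\tau_j]$ and $\mathbb E[z_j^*]\le\alpha_j(\tau_j-\eta_j^*)$. Set $k_j=\gamma+\eta_j^*/\tau_j$ and
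$$Z^t:=\sum_j(\Psi_j^t-k_jH_j^t)+K^t+\gamma R\sum_{s<t}\lambda^s.$$
By (7), $\Psi_j^t-k_jH_j^t\ge G_j^t>0$, so all terms are nonnegative. By Lemma 3, the $j$th term increases in round $t$ by at most
$$\mu_j^tz_j^t+\theta_j^t(\eta_j^t-\eta_j^*)-\mu_j^t\alpha_j(\tau_j-\eta_j^*).$$
Adding (3) and applying Lemma 1 ii) gives
$$Z^{t+1}-Z^t\le\sum_j\mu_j^t\big(z_j^*(\omega_t)-\alpha_j(\tau_j-\eta_j^*)\big).$$
The priorities $\boldsymbol\mu^t$ are determined before $\omega_t$ is drawn, so $Z^t$ is a supermartingale. Also,
$$Z^1\le\frac{e^{-\ell}\sum_jD_j}\gamma+\frac{1+\gamma}\gamma R\ln m\le\frac{2R\ell}\gamma.$$
By Ville's inequality, with probability at least $7/8$ we have $Z^t\le16R\ell/\gamma$ for all $t\le N+1$. On this event,
$$\sum_{t\le N}\lambda^t\le\frac{16\ell}{\gamma^2},\qquad G_j^t\le\frac{16R\ell}\gamma\ \text{ for all }j,t.\tag{9}$$

*Step 2: a quiet time.* Assume (9). Let $b:=32\ell/(\gamma^2N)$, so that $b\le1/(24W)$. Choose $T\in\{0,\dots,N\}$ to minimize $\Gamma(T):=\sum_{t\le T}(\lambda^t-b)$. Then
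$$-bT\le\Gamma(T)\le\Gamma(N)\le-bN/2,$$
and so $T\ge N/2$. Since $\Gamma(T)\le\Gamma(s-1)$, we also have
$$\sum_{t=s}^T\lambda^t\le b\,(T-s+1)\qquad\text{for all }1\le s\le T.\tag{10}$$

*Step 3: a local bound.* We claim that every location satisfies
$$Q^{T+1}\le32\Delta D\ell/\gamma.\tag{11}$$
If $\Delta=1+R/D$, this follows from (6) and (9).

Otherwise, $\Delta$ is the cost of a lifeline. Lemma 1 i) gives $\mu z=\theta z$. Lemma 3 with $k=0$ then gives
$$\Psi^{t+1}-\Psi^t\le\theta^t(z^t+\eta^t+\gamma\tau)-\alpha\tau\mu^t\le3D\theta^t-\alpha\tau\mu^t.$$
Let $s\le T+1$ be the last index with $\Psi^s<2D/\gamma$. It exists because $\Psi^1\le De^{-\ell}/\gamma$. Suppose that $s\le T$. By (8), $\mu^t\ge1/4$ for $s<t\le T$. Using (4) and (10),
$$\Psi^{T+1}\le\frac{2D}\gamma+\frac{6\Delta D\ell}\gamma+6\Delta Db\,(T-s+1)-\frac{\alpha\tau}4(T-s).$$
Since $\Delta D\le W\alpha\tau$, we have $6\Delta Db\le\alpha\tau/4$. The last two terms thus sum to at most $\alpha\tau/4$, and $\Psi^{T+1}\le9\Delta D\ell/\gamma$. The same bound is immediate if $s=T+1$. By (6) and (7), $Q^{T+1}\le19\Delta D\ell/\gamma$, which proves (11).

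Finally, the assumption on $N$ gives
$$32\Delta D\ell/\gamma\le\gamma\alpha\tau N/24\le\gamma\alpha\tau T/12.$$
The stopping test therefore holds at time $T$, and the algorithm returns a plan no later than that. This proves ii).

*Proof of part i).* Fix a location. Let $z^t(\omega)\in[0,D]$ be its shortage in excess of $\eta^t$ under $\boldsymbol y^t(\omega)$, and let $\bar z^t$ be the mean of this quantity over a fresh disaster. Then $\bar z^t$ is the conditional mean of the observed value $z^t$ given the past.

Since $e^{-\gamma v}\le1-(1-e^{-\gamma})v$ for $v\in[0,1]$, the process
$$\exp\Big(\frac1D\sum_{t\le T}\big((1-e^{-\gamma})\bar z^t-\gamma z^t\big)\Big)$$
is a supermartingale in $T$ that starts at one. Apply Ville's inequality at the level $\exp(\gamma^2\alpha\tau N/(4D))$, and use $1-e^{-\gamma}\ge\gamma(1-\gamma)$ and $D/(\alpha\tau)\le W$. Except with probability $\exp(-\gamma^2N/(4W))$, all $T\in[N/2,N]$ satisfy
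$$(1-\gamma)\sum_{t\le T}\bar z^t\le\sum_{t\le T}z^t+\frac{\gamma\alpha\tau T}2.$$
If the algorithm stops at $T$, combining this with the stopping test gives
$$(1-4\gamma)\sum_{t\le T}\bar z^t+\alpha\sum_{t\le T}\eta^t\le(1+9\gamma)\alpha\tau T.$$
Let $\hat\eta$ be the average of $\eta^1,\dots,\eta^T$. By convexity, the shortage $\hat u$ of the returned plan satisfies $(\hat u(\omega)-\hat\eta)^+\le\frac1T\sum_{t\le T}z^t(\omega)$. Hence
$$\mathcal V_\alpha(\hat u)\le\hat\eta+\frac1{\alpha T}\sum_{t\le T}\bar z^t\le\frac{1+9\gamma}{1-4\gamma}\,\tau\le(1+\varepsilon)\tau.$$
The stock is $(1+4\gamma)R\le(1+\varepsilon)R$. A union bound over the locations gives the stated probability, which is at most $ne^{-192\ell}\le1/8$. □

### B.3 Proofs of Corollaries 1 and 2 and Proposition 1

*Corollary 1.* Run Algorithm 1 on the same sample for each common target in the grid $\min\{1,\alpha_0(1+\varepsilon)^k\}$, $k=0,1,\dots$. Keep the plan returned for the smallest target, or any plan with stock $R$ if none is returned. The claim is trivial if $\alpha^*=1$.

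Otherwise, the smallest grid value above $\alpha^*$ is attainable and is at most $(1+\varepsilon)\max\{\alpha^*,\alpha_0\}$. Its run returns a plan with probability at least $7/8$.

The run with target $a$ returns an inaccurate plan with probability at most $n\exp(-192\ell a/\alpha_0)$. Since $(1+\varepsilon)^k\ge1+k\varepsilon$, these probabilities sum to at most $ne^{-192\ell}(1+2/\varepsilon)\le1/8$.

So with probability at least $3/4$, the retained plan is $\varepsilon$-accurate for some target $a\le(1+\varepsilon)\max\{\alpha^*,\alpha_0\}$. By (2), $\mathcal V_{a/(1+\varepsilon)}(\tilde u_j)\le(1+\varepsilon)^2\tau_j$ for all $j$. □

*Corollary 2.* Scaling down preserves (1) because $\boldsymbol c\ge\boldsymbol 0$. It raises $u_j$ by at most $\varepsilon'D_j$ in every disaster. Thus $\mathcal V_{\alpha_j}(\tilde u_j)\le(1+\varepsilon')\tau_j+\varepsilon'D_j\le(1+\varepsilon)\tau_j$. □

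*Proposition 1.* Lemma 1 and inequalities (3) and (5) use neither independence nor bounded demand. Lemma 1 ii) with $\boldsymbol\eta^*=\boldsymbol\tau$ and $\boldsymbol z^*=\boldsymbol 0$ gives $(\boldsymbol\pi^t)^\top(\boldsymbol r^t-\boldsymbol r^*)\le0$. Summing (3) yields $\sum_t\lambda^t\le(1+\gamma)\ln m/\gamma^2$.

Now sum (5), starting from $x_i^1=1/m$, and apply Lemma 1 iii):
$$\sum_t\theta_j^t\le\Delta\Big(\frac{(1+\gamma)^3}{\gamma^2}+\frac{1+\gamma}\gamma\Big)\ln m\le\frac{2\Delta\ln m}{\gamma^2}.$$
Each round with $u_j>\tau_j$ has $\theta_j^t=1$. □

### B.4 Proof of Theorem 2

*Construction.* Let
$$k=\lfloor\Delta\rfloor,\qquad v=\Big\lfloor\frac{m-2}k\Big\rfloor\ge\frac m{2k},\qquad\delta=16\varepsilon\le\frac12,\qquad p=\frac{2\alpha\tau}{(1-\delta)D}.$$
Then $p\le4\alpha\tau/D\le\alpha\le1/2$. Give each location a private depot with a route of constant yield $1/\Delta$. Form $k$ groups of $v$ further depots, and leave any remaining depots unconnected. Group $s$ has a hidden good depot $\sigma_s$. There are no capacity constraints.

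With probability $1-2p$ there is no demand and all group routes are closed. Otherwise, one location and one group are chosen uniformly, and that location demands $D$. The routes to it from the chosen group are open independently. Each is open with probability $1/2$, except that the good depot's route is open with probability $(1+\delta)/2$. Open routes have yield one, and all other group routes are closed.

Placing $D$ at each good depot uses stock $R$. Each location then has shortage $D$ with probability $p(1-\delta)/2$ and zero otherwise. By (2), $\mathcal V_\alpha=\tau$, so the target is attainable.

*Accurate plans stock the good depots.* For a plan with stock at most $(1+\varepsilon)R$, put $f_s=\min\{r_{\sigma_s}/D,1\}$ and $F=\frac1k\sum_sf_s$. Condition on there being demand.

If every route of the chosen group were open with probability $1/2$, each unit of stock would contribute at most $1/(2k)$ to the expected delivery. This includes private stock, which contributes at most $1/(2\Delta)$. The extra probability $\delta/2$ of the good route adds at most $\delta FD/2$ to the expected satisfied demand. That expectation is therefore at most $(1+\varepsilon+\delta F)D/2$, and
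$$\mathbb E[\tilde u_1+\tilde u_2]\ge pD(1-\varepsilon-\delta F).$$
By (2), an $\varepsilon$-accurate plan has $\mathbb E[\tilde u_1+\tilde u_2]\le2(1+\varepsilon)\alpha\tau\le pD(1+\varepsilon-\delta)$. Thus $\delta(1-F)\le2\varepsilon$, that is, $F\ge7/8$.

*Information bound.* We may assume that the method never outputs stock above $2R$. Draw the good depots independently and uniformly. A successful method has $\mathbb E[F]\ge\frac34\cdot\frac78$, so $\mathbb E[f_s]\ge1/2$ for some $s$.

Compare with the experiment in which all routes of group $s$ use probability $1/2$. There the output is independent of $\sigma_s$, so $f_s$ has mean at most $2R/(vD)=2k/v$. The relative entropy of the original experiment with respect to this one is at most $N(2p/k)\delta^2$.

Apply the data-processing inequality to a coin with bias $f_s$. The relative entropy between coins with biases $a$ and $a'$ is at least $a\ln(1/a')-\ln2$. Hence
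$$\frac{2Np\delta^2}k\ge\frac12\ln\frac v{8k}\ge\frac14\ln m,$$
where we used $v/(8k)\ge m/(16k^2)\ge\sqrt m$. Substituting $k\ge\Delta/2$, $p\le4\alpha\tau/D$ and $\delta=16\varepsilon$ gives the result. □

### B.5 Proof of Proposition 2

There are $k$ towns and one village. Each town has its own group of 16 depots, and the village has one private depot. Routes from these depots to their own locations are always open. Group $s$ has a hidden depot $\sigma_s$.

A disaster draws $s$ uniformly. Town $s$ has no demand, and every other location demands 2. The route from $\sigma_s$ to the village is open, and all other routes from town depots to the village are closed. Open routes have yield one, and there are no capacity constraints. One unit at each $\sigma_s$ keeps every shortage at most one, so $\alpha^*=0$.

Let $\mathcal E$ be the event that no value of $s$ occurs in more than half of the sample. If $\mathcal E$ fails, at least a quarter of all pairs of observations have the same $s$. By Markov's inequality, this has probability at most $4/k\le1/8$.

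On $\mathcal E$, a town whose group holds $X$ units has empirical $\mathcal V_{1/2}\ge2-X$. An SAA rule must therefore place exactly one unit in each group and nothing at the village. After doubling, the village receives at most $Y=\frac2k\sum_sr_{\sigma_s}$ in expectation.

Draw the hidden depots independently and uniformly. For each unobserved $s$, the depot $\sigma_s$ is independent of the sample and the output. Thus
$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le2\Big(\frac Nk+\frac1{16}\Big)\le\frac14.$$
By Markov's inequality, $\mathcal E$ and $Y\le1/2$ hold together with probability at least $7/8-1/2=3/8$. The same is then true for some fixed choice of hidden depots. On this event the village's expected shortage is at least $3/2$. □

### B.6 Proof of Theorem 3

*Construction.* Let $k=n/4$ and $K=k/8$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{0,1\}^k$. Greedy selection therefore gives $2^K$ words at pairwise distance at least $k/4$. Index them by $\xi\in\{0,1\}^K$.

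Create $2k$ hub depots, one for each pair of a position and a bit. Word $\xi$ determines a set $C_\xi$ of $k$ hubs, and distinct words satisfy $|C_\xi\cap C_{\xi'}|\le3k/4$. Split the $4k$ locations into two equal halves. Give each location a private depot with an uncapacitated route of yield one.

For a hidden $\xi$, a disaster independently and uniformly chooses one half, a bijection from the hubs to that half, and an index $s\le K$. Locations in the chosen half demand 2, and the others demand nothing. Each hub can ship only to its matched location, with yield one. The vector $\boldsymbol f$ of hub shipments must be dominated by a convex combination of the indicator vectors of the sets $C_{\xi'}$ with $\xi'_s=\xi_s$.

This is a down-closed polytope in the nonnegative orthant, so it has the form allowed in (1). An observation reveals nothing about $\xi$ except $\xi_s$. Stocking and shipping one unit at each hub of $C_\xi$ gives $\mathbb P(\tilde u_j>1)=1/4$ for all $j$. This proves i).

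*A successful plan reveals most of $\xi$.* Consider a plan with the properties in ii). Let $U$ be the random set of hubs whose matched location receives at least $1-\varepsilon$. Then
$$\mathbb E|U|\ge2k-(1+\varepsilon)k=(1-\varepsilon)k.$$
Let $Y$ be the total private stock and $\tilde Y$ its part in the chosen half, so that $\mathbb E[\tilde Y]=Y/2$. Writing $f(U)=\sum_{i\in U}f_i$, we have
$$(1-\varepsilon)|U|\le f(U)+\tilde Y.\tag{12}$$
Since $f(U)\le(1+\varepsilon)k-Y$, taking expectations gives $Y\le6\varepsilon k$.

Let $C$ be the set of hubs with stock at least $0.95$. Then $|C|\le1.06k$. A hub in $U\setminus C$ ships less than one unit, and its location has private stock at least $0.04$. Hence $f(U\setminus C)\le25\tilde Y$. By (12),
$$\mathbb E[f(C)]\ge(1-2\varepsilon)k-26\cdot3\varepsilon k=0.992k.$$

At most one word $\hat\xi$ has $|C\cap C_{\hat\xi}|>0.905k$, since two such sets would share more than $1.81k-1.06k=0.75k$ hubs. If there is none, choose $\hat\xi$ arbitrarily. The shipment constraint gives
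$$f(C)\le\max\{|C\cap C_{\xi'}|:\ \xi'_s=\xi_s\}.$$
This is always at most $k$, and it is at most $0.905k$ when $\hat\xi_s\ne\xi_s$. So $\hat\xi$ and $\xi$ differ in at most a fraction $0.008/0.095<1/4$ of their coordinates.

*Conclusion.* The word $\hat\xi$ is a function of the output stocks. Draw $\xi$ uniformly. With $N\le n/64=K/2$, at least $K/2$ of its bits are unobserved, and these are independent of the output. With probability at least $1/2$, the word $\hat\xi$ is wrong on at least half of them, and hence on at least $K/4$ coordinates. The method fails on this event. Averaging over $\xi$ proves ii). □

## References

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. (2009). The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370.

Besbes, O. and Rieger, A. (2026). Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310.

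Brown, D. B. and Sim, M. (2009). Satisficing measures for analysis of risky positions. *Management Science*, 55(1):71–84.

Calafiore, G. and Campi, M. C. (2005). Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, 102(1):25–46.

Devanur, N. R., Jain, K., Sivan, B., and Wilkens, C. A. (2019). Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM*, 66(1).

Diana, E., Gill, W., Globus-Harris, I., Kearns, M., Roth, A., and Sharifi-Malvajerdi, S. (2021). Lexicographically fair learning: Algorithms and generalization. In *Symposium on Foundations of Responsible Computing*.

Epstein, B. and Ma, W. (2024). Optimizing inventory placement for a downstream online matching problem. arXiv:2403.04598.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Advances in Neural Information Processing Systems*.

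Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. *Machine Learning*, 32(2):151–178.

Jiang, J. (2023). Constrained online two-stage stochastic optimization: Near optimal algorithms via adversarial learning. arXiv:2302.00997.

Jiang, J., Wang, S., and Zhang, J. (2023). Achieving high individual service levels without safety stock? Optimal rationing policy of pooled resources. *Operations Research*, 71(1).

Lan, G. and Zhou, Z. (2020). Algorithms for stochastic optimization with function or expectation constraints. *Computational Optimization and Applications*, 76. arXiv:1604.03887.

Li, H., Delage, E., Zhu, N., Pinedo, M., and Ma, S. (2022). Distributional robustness and inequity mitigation in disaster preparedness of humanitarian operations. Manuscript, January 8, 2022.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318.

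Lyu, G., Cheung, W.-C., Chou, M. C., Teo, C.-P., Zheng, Z., and Zhong, Y. (2019). Capacity allocation in flexible production networks: Theory and applications. *Management Science*, 65(11).

Madavan, A. N. and Bose, S. (2021). A stochastic primal-dual method for optimization with conditional value at risk constraints. *Journal of Optimization Theory and Applications*, 190. arXiv:1908.01086.

Mafusalov, A. and Uryasev, S. (2018). Buffered probability of exceedance: Mathematical properties and optimization. *SIAM Journal on Optimization*, 28(2):1077–1103.

Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609.

Ni, W., Shu, J., and Song, M. (2018). Location and emergency inventory pre-positioning for disaster response operations: Min-max robust model and a case study of Yushu earthquake. *Production and Operations Management*, 27(1):160–183.

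Noyan, N. (2012). Risk-averse two-stage stochastic programming with an application to disaster management. *Computers & Operations Research*, 39(3):541–559.

Rawls, C. G. and Turnquist, M. A. (2010). Pre-positioning of emergency supplies for disaster response. *Transportation Research Part B*, 44(4):521–534.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2:21–42.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2010). Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670.

Sherman, J. (2017). Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In *ACM Symposium on Theory of Computing*.

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars.

Wang, W. and Ahmed, S. (2008). Sample average approximation of expected value constrained stochastic programs. *Operations Research Letters*, 36(5):515–519.

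Zhong, Y., Zheng, Z., Chou, M. C., and Teo, C.-P. (2018). Resource pooling and allocation policies to deliver differentiated service. *Management Science*, 64(4):1555–1573.
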